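# When Masks Are Worth as Much as Data: A Theory of Overparameterized Masked Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

How many masks per sample does a large masked autoencoder need? For one hidden unit with a fixed activation, replica calculations predict that resampling masks saves a constant factor in data. We prove that the saving is unbounded once the nonlinearity is learned. Consider a tied autoencoder with input dimension $d$, a delocalized code of width $k$, a nonlinear head with $P$ parameters, and $K$ masks per sample at masking ratio $\rho$. Its sample complexity is

$$
d+\frac PK+\min\{P,\rho^{-k/2}\},
$$

up to logarithmic factors and an arbitrarily small relative change in the last exponent. Above this scale the model generalizes, for any latent structure of bounded energy. Below it, a ReLU head memorizes its targets, and the masked objective turns into PCA with a weakened signal. In a spiked model with heterogeneous noise, the learned representation is Bayes-optimal on one side and uninformative on the other. For a lookup-table head we compute the exact interpolation between the two objectives and locate a discontinuous recovery transition in the number of masks. Mask diversity can therefore decide which information a masked autoencoder learns.

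## 1 Introduction

Is a new mask on an old sample a substitute for a new sample? Masked pretraining usually redraws the mask whenever an example is revisited [2, 3]. The mask is independent of the data and adds no information, so any benefit must come from its effect on the objective.

Medina Moreira, Bardone and Zdeborová [1] isolated this effect by assigning $K$ fixed masks to each sample. In a spiked model with heterogeneous noise, they proved that a linear masked autoencoder with $K=\infty$ recovers a feature that PCA misses. Their replica analysis predicts that a single mask also succeeds. At weak signal it needs more samples by a factor $1/[2\rho(1-\rho)]$, which is two at balanced masking. Their experiments show large gaps between static and dynamic masking, and they ask whether resampling changes which information is learned in larger models.

We answer this question for a direct enlargement of their model. The tied linear encoder and decoder are kept, and the fixed activation between them is replaced by a trainable network, the *head*.

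A head can lower the training loss in three ways. It can predict hidden coordinates from visible ones, memorize individual masked views, or recognize the sample behind a view. Resampling obstructs the second strategy. A narrow code obstructs the third, because masking turns the encoder into a noisy channel that cannot transmit the identity of the sample. If either kind of memorization is available, the encoder is rewarded for variance, which is the behavior that masking was meant to prevent.

The **main contributions** are as follows.

- We determine the sample complexity $d+P/K+\min\{P,\rho^{-k/2}\}$, with matching bounds (Theorem 3.1). For narrow codes, each additional mask is worth a new sample until the cost $d$ of the encoder is reached. Dynamic masking with a bounded code width needs only $O(d)$ samples, however many parameters the head has (Theorem 3.3).
- We identify what is learned below the threshold: the principal subspace of a covariance whose signal part is multiplied by $\rho$. This gives an all-or-nothing separation between static and dynamic masking for the same data and architecture (Corollary 3.2).
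- We solve the critical regime, where the number of views is proportional to $P$, for a table head. The objective is an explicit mixture of prediction and PCA, and the recovery transition is discontinuous. A displaced copy of a mask counts exactly as a new mask (Theorem 4.1).

### Further related work

**Theory of masked learning.** Earlier analyses relate masked reconstruction to contrastive learning [4] or solve linear models [5]. Cabannes et al. [6] separate sampling error from augmentation error in self-supervised bounds. We use the same decomposition, and show that for narrow codes the sampling error does not grow with the head. Xu et al. [7] give a toy model in which masking reduces reliance on context-specific noise.

**Memorization in diffusion models.** Biroli et al. [8] derive, by statistical-physics methods, the noise level at which the empirical score collapses onto training points. Their formula has the same form as our condition $n=\rho^{-k/2}$. Hunt, Kamb and Ganguli [9] develop a related information criterion. George, Veiga and Macris [10] vary the number of noise draws per sample in random-feature score matching, where more draws intensify memorization in the overparameterized regime. These works concern Gaussian corruption and do not address the recovery of a feature by a jointly trained encoder.

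**Information-theoretic tools.** We use soft covering [11], in the truncated second-moment form of [12], and Shannon's cone decoder [13]. The Gaussian approximation of a masked preactivation appears in [1, 14]. We need it at resolutions finer than any inverse polynomial, and uniformly over trained encoders. Interpolation by a ReLU network along one projection is taken from [15].

## 2 A high-dimensional model with a learned nonlinearity

Throughout, $d\to\infty$, $\ell=\log d$ and $p=1-\rho$. The constants $\rho,\varepsilon\in(0,1)$, $\kappa\in(0,1/2)$, $0<a\le b$ and $A\ge2$ are fixed. The quantities $n,k,K,P$ may depend on $d$.

**Data.** We observe $n$ independent copies of

$$
x=\xi+\Gamma^{1/2}z,\qquad z\sim\mathcal N(0,I_d),\qquad \Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_d).
$$

> **(A1)** The variances lie in $[a,b]$. The signal $\xi$ is independent of $z$ and satisfies $\mathbb E\exp(\|\xi\|^2/b)\le2$.

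The law of $\xi$ is otherwise arbitrary. The *spiked model* of [1] is the case $\xi=\lambda v$, where $\lambda\sim\mathcal N(0,1)$, $v=\sqrt{\beta/d}\,u^\star$ and $u^\star\sim\mathcal N(0,I_d)$. Its variances are drawn independently from a fixed law $P_\gamma$ on $[a,\gamma_+]$, with upper endpoint $\gamma_+<\infty$. Both $u^\star$ and $\Gamma$ are shared by all samples, and we condition on them.

**Architecture.** A mask $\chi\in\{0,1\}^d$ has independent Bernoulli$(\rho)$ entries, with ones at hidden coordinates. The autoencoder computes

$$
y=W^\top[(1-\chi)\odot x],\qquad \widehat x=W\varphi(y).
$$

> **(A2)** The code width satisfies $k\le\ell^A$. The encoder belongs to $\mathcal W=\{W\in\mathbb R^{d\times k}:W^\top W=I_k,\ \max_i\|W_i\|\le d^{-\kappa}\}$, where $W_i$ is row $i$.
>
> **(A3)** The heads are maps $\varphi_\vartheta:\mathbb R^k\to[-R,R]^k$, with $\vartheta\in[-1,1]^P$ and $1\le R\le\ell$. With $\Lambda=\exp(\ell^A)$, they are $\Lambda$-Lipschitz in $y$. For $\|y\|\le d$ they are also $\Lambda$-Lipschitz in $\vartheta$ for the maximum norm.

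After rescaling parameters, (A3) covers ReLU networks of any fixed depth with polynomial size, polynomially bounded weights and clipped outputs. Lower bounds use the *ReLU head*

$$
\varphi(y)=\operatorname{clip}_{\ell}\big(V_2(V_1y+b_1)_++b_2\big).
$$

It has $2\le M\le d^A$ hidden units, weights and biases bounded by $d^{4A}$, and $P=(2k+1)M+k$ parameters. Each output coordinate is clipped to $[-\ell,\ell]$.

The row bound in (A2) quantifies the delocalization assumed in the replica analysis of [1], and $\kappa$ may be arbitrarily small. Some such bound is necessary. An encoder supported on two coordinates sees only four masks, so a head of width $O(n)$ can memorize its views even under dynamic masking.

**Static, finite-$K$, and dynamic masking.** Each sample receives $K$ independent masks. A sample together with one of its masks is a *view*. Minimizing the reconstruction loss is equivalent to maximizing the gain over the zero decoder,

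$$
\widehat S(W,\varphi)=\frac1{nK}\sum_{\text{views }(x,\chi)}\Big(\|\chi\odot x\|^2-\|\chi\odot(x-\widehat x)\|^2\Big).
$$

Static masking is $K=1$. Dynamic masking is $K=\infty$, where the mask average is an expectation and $P/K=0$. We write $S(W,\varphi)$ for the population gain and $\widehat S(W)=\sup_\varphi\widehat S(W,\varphi)$. A *trained model* is any pair $(\widehat W,\widehat\varphi)$ whose empirical gain is within $o(1)$ of the supremum.

**Feature recovery and downstream performance.** Set $D=W^\top\Gamma W$. In the spiked model, also set

$$
m=W^\top v,\qquad \theta(W)=\frac{\|m\|}{\|v\|},\qquad \operatorname{snr}(W)=m^\top D^{-1}m .
$$

The alignment $\theta$ measures feature recovery. The best classifier of $\operatorname{sign}(\lambda)$ from the frozen representation $W^\top x$ is linear, with error $\pi^{-1}\arccos\sqrt{\operatorname{snr}/(1+\operatorname{snr})}$. The full input has signal-to-noise ratio $v^\top\Gamma^{-1}v\to\beta\,\mathbb E\gamma^{-1}$. A representation attaining this limit is Bayes-optimal.

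Our failure statements use one more condition, in which $m_+=\mathbb E(\gamma_+-\gamma)^{-1}$.

> **(A4)** $\rho\beta m_+<1$, and $P_\gamma(\gamma>\gamma_+-u)\ge u^A$ for all small $u>0$.

The bounded example of [1], with $\gamma=\frac14+\frac94B$, $B\sim\operatorname{Beta}(1,2)$ and $\beta=1$, has $m_+=8/9$. It satisfies (A4) for every $\rho$ when $A\ge3$.

## 3 A provable advantage of mask resampling

**What does the objective reward?** Let $t=W^\top(\chi\odot x)$ be the hidden part of the code. For a delocalized encoder, the gain of one view is approximately

$$
\rho^{-1}\big(\|t\|^2-\|t-\rho\varphi(y)\|^2\big).
$$

A head that generalizes can do no better than $\mathbb E[t\mid y]/\rho$. In the spiked model this earns

$$
J_{\rm pred}(W)=\rho\|m\|^2\,\frac{p\operatorname{snr}(W)}{1+p\operatorname{snr}(W)}. \tag{1}
$$

A head that has memorized its targets outputs $t/\rho$ and earns

$$
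J_{\rm var}(W)=\operatorname{tr}\,W^\top\big(\Gamma+\rho\,\mathbb E\xi\xi^\top\big)W. \tag{2}
$$

This is the PCA objective with the signal multiplied by $\rho$. The main theorem decides which reward the encoder receives.

**Theorem 3.1 (Sample complexity with $K$ masks).** *Assume (A1)–(A3). There is a constant $C_\star$, depending only on the fixed constants, such that the following limits hold in probability.*

*(i) Generalization. If*

$$
n\ge\ell^{C_\star}\Big(d+\frac PK+\min\{P,\rho^{-(1+\varepsilon)k/2}\}\Big), \tag{3}
$$

*then $\sup_{W,\varphi}|\widehat S(W,\varphi)-S(W,\varphi)|\to0$.*

*(ii) Collapse to PCA. For the ReLU head, if*

$$
\ell^{C_\star}d\le n\le\ell^{-C_\star}\Big(\frac PK+\min\{P,\rho^{-(1-\varepsilon)k/2}\}\Big), \tag{4}
$$

*then $\sup_W|\widehat S(W)-J_{\rm var}(W)|\to0$. When $k\ge\varepsilon\ell$, this remains true if all weights and biases of the head are bounded by $\ell^{C_\star}$.*

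**Corollary 3.2 (All-or-nothing recovery).** *Consider the spiked model with a ReLU head and $k\ge2$. Under (3), every trained model satisfies*

$$
\theta(\widehat W)\to1,\qquad \operatorname{snr}(\widehat W)\to\beta\,\mathbb E\gamma^{-1}.
$$

*Under (4) and (A4), every trained model satisfies $\theta(\widehat W)\to0$ and $\operatorname{snr}(\widehat W)\to0$. All limits are in probability.*

**Interpreting the separation.** Estimating $u^\star$ requires order $d$ samples by any method [16]. Up to logarithms, the sample complexities are therefore as follows.

| Masking | Bounded $k$ | $\rho^{-(1-\varepsilon)k/2}\ge P$ |
|---|---|---|
| Static | $d+P$ | $d+P$ |
| $K$ masks | $d+P/K$ | $d+P$ |
| Dynamic | $d$ | $d+P$ |

For example, take $k=2$ and $P\approx d^{10}$. Dynamic masking gives a Bayes-optimal representation from $d\,\mathrm{polylog}(d)$ samples. Static masking leaves every downstream probe at chance with $d^9$ samples.

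Mask reuse can even be worse than not masking. When $1<\beta m_+<1/\rho$, the population covariance has an informative outlier, and ordinary PCA recovers the feature for large $n/d$ [1, App. E]. A masked autoencoder in regime (4) does not.

**Interaction with the masking ratio.** The last term of the law is the number of samples that the masked code can tell apart. Each code coordinate carries $\frac12\log(1/\rho)$ nats about the sample. For $P\ge\ell^{C}n$ and $n\ge\ell^{C}d$ with $C$ large, dynamic masking thus has a sharp threshold at

$$
k_c=\frac{2\log n}{\log(1/\rho)}.
$$

Narrower codes generalize and wider codes collapse. A wider code needs a higher masking ratio to benefit from resampling.

**Linear sample complexity.** For bounded code width, the logarithmic loss can be removed.

**Theorem 3.3.** *Assume (A1) and (A2), fix $k$ and $R$, and let $K=\infty$. Allow every $d^A$-Lipschitz map $\mathbb R^k\to[-R,R]^k$ as a head. For each $\delta>0$ there is $\alpha_0<\infty$ such that $n\ge\alpha_0d$ implies $\sup_{W,\varphi}|\widehat S-S|\le\delta$ with probability tending to one.*

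*Consequently, in the spiked model with $k\ge2$, for each $\delta>0$ there are constants $R$ and $\alpha_0$ such that, for $n\ge\alpha_0d$, every trained model has $\theta\ge1-\delta$ with probability tending to one.*

**Outline of the proofs.** The main difficulty is that the code of a fixed sample is discrete, and a large head can resolve very fine structure in it. A central limit theorem does not exclude this. We instead compare two masks on the same sample and average over the data noise first. The resulting collision probabilities match those of a Gaussian channel with small *relative* error. This forces the code of a typical sample to be Gaussian at every scale the head can resolve. Soft covering then controls all heads at once. Appendix A develops these estimates, and Appendices B and C apply them.

## 4 Mask diversity and the transition to PCA

Theorem 3.1 leaves a logarithmic window around $nK=P$. We resolve this window for a table head.

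**A table head with displaced masks.** Take the spiked model with $k=1$ and write $W=w$. Each of the $K$ masks of a sample is used with $J$ distinct cyclic shifts, where $1\le J\le d$. There are $N=nKJ$ views, and $\widehat S$ averages over all of them. A shift models one effect of cropping: it moves a fixed mask relative to the content.

Let $\widehat\sigma^2$ be the empirical mean of $y^2$ and let $\Phi$ be the normal distribution function. The points $\widehat\sigma\,\Phi^{-1}(j/P)$ divide the line into $P$ cells. The head assigns a trainable value in $[-\ell,\ell]$ to each cell. Define

$$
\omega(s)=\frac{1-e^{-s}}s,\qquad 
\Psi(\tau)=\beta\,\mathbb E\frac1{\tau\gamma+\gamma_+-\gamma},\qquad 
\Theta=\sup_{\tau>0}\frac{4\rho p\,\tau}{\big(\Psi(\tau)^{-1}+p\tau-\rho\big)^2}.
$$

**Theorem 4.1 (Exact interpolation and critical mask diversity).** *Suppose $n\ge\ell^{C_\star}d$ for a sufficiently large constant $C_\star$, $N\le d^A$, and $N/P\to s\in(0,\infty)$. Then, in probability,*

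$$
\sup_{w\in\mathcal W}\Big|\widehat S(w)-\omega(s)J_{\rm var}(w)-(1-\omega(s))J_{\rm pred}(w)\Big|\to0. \tag{5}
$$

*Assume also (A4), and define $s_c$ by $\omega(s_c)=\Theta/(1+\Theta)$. For $s<s_c$, every trained model has $\theta\to0$ in probability. For $s>s_c$, every trained model has*

$$
\theta^2\ge\frac{a}{\beta\rho p}\Big(\frac1{\beta m_+}-\rho\Big)\frac{\omega(s)}{1-\omega(s)}-o_{\mathbb P}(1). \tag{6}
$$

The bound (6) stays positive as $s\downarrow s_c$, so the alignment jumps at the transition. For the bounded example of Section 2 at $\rho=3/4$, evaluating the formula gives $\Theta\approx0.212$ and $s_c\approx5.7$ views per table entry.

**When does augmentation hide resampling?** The objective depends on $K$ and $J$ only through their product. Below $KJ=s_cP/n$, the two sources of diversity multiply toward the same threshold. Once $J$ is much larger than $P/n$, the weight $\omega$ is already small at $K=1$, and resampling has little left to improve. This agrees qualitatively with the effect of cropping observed in [1].

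## 5 Discussion

With a fixed activation, masking removes the reward for nuisance variance, and mask diversity is predicted to affect only constants. With a learned nonlinearity, the first benefit depends on the second. Enough views are needed to keep the head from memorizing them, and enough masking is needed to keep it from recognizing samples.

Our results concern near-global minimizers without weight decay. They do not show that gradient descent finds a memorizing solution, and regularization or early stopping may avoid one. The encoder is linear and has at most polylogarithmic width. The constant $s_c$ is specific to the table head, and cyclic shifts capture only part of what cropping does. Whether trained deep encoders obey a similar law remains open.

## A The mask channel

### A.1 Notation

The constants $c,C>0$ depend only on the fixed constants and may change between lines. The notation $\widetilde O$ hides a power of $\ell$ with the same dependence, never depending on $C_\star$. A quantity is *negligible* if it is $O(d^{-c})$. Estimates for a fixed $W$ are uniform over $\mathcal W$. We use the Hoeffding, Bernstein and McDiarmid inequalities, Gaussian norm concentration, and volumetric bounds on nets in their standard forms [17].

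For one view, set

$$
h=W^\top x,\qquad e=W^\top[(\rho-\chi)\odot x],\qquad H=W^\top\operatorname{diag}(\chi)W.
$$

As in [1], $y=ph+e$ and $t=\rho h-e=h-y$. The gain of the view is exactly

$$
g_\varphi(h,e)-\varphi(y)^\top(H-\rho I)\varphi(y),\qquad 
g_\varphi(h,e):=2\varphi(y)^\top t-\rho\|\varphi(y)\|^2. \tag{7}
$$

Since $0\preceq H\preceq I$, its absolute value is $\widetilde O(1+\|t\|)$.

Given the mask, each of $h,e,y,t$ is the sum of a vector of norm at most $\|\xi\|$ and a centered Gaussian with covariance at most $bI_k$. Their coordinates are therefore subgaussian with bounded norm. Their lengths exceed $T:=\ell^{A+1}$ with probability at most $e^{-c\ell^2}$.

The *ideal channel* replaces $e$ by $e^\circ\sim\mathcal N(0,\rho pD)$, drawn independently of the sample and independently for each view. Define

$$
F_\varphi(h)=\mathbb E_{e^\circ}\,g_\varphi(h,e^\circ).
$$

This function depends on $W$ through $D$, and $aI\preceq D\preceq bI$.

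### A.2 Gaussian behavior at fine scales

**Lemma A.1 (Two views of one sample).** *Let $\chi'$ be an independent mask or a nontrivial cyclic shift of $\chi$, and let $e'$ be its fluctuation on the same sample. Then $\mathbb P(\|H-\rho I\|>d^{-c})\le e^{-d^c}$ for large $d$. Uniformly over Borel sets $B$,*

$$
\mathbb P\big((\xi,h,e,e')\in B\big)=\big(1+O(d^{-c})\big)\,\mathbb P\big((\xi,h,e^\circ,e^{\circ\prime})\in B\big)+O(e^{-d^c}).
$$

*Proof.* Put $r=d^{\kappa/10}$ and $\eta=d^{-\kappa/2}$. Condition on $\xi$ with $\|\xi\|\le r$. This excludes probability at most $2e^{-r^2/b}$.

Given also the masks, $(h,e,e')$ is Gaussian. Averaging its mean and covariance over the masks gives

$$
(W^\top\xi,0,0)\qquad\text{and}\qquad\operatorname{diag}(D,\rho pD,\rho pD).
$$

These are the conditional parameters of the ideal channel. The mask average of $H$ is $\rho I$.

Each entry of the mean, the covariance or $H$ is a sum over $i$ of a bounded function of $(\chi_i,\chi_i')$ times a coefficient. The coefficients have the form $W_{ij}\xi_i$, $\gamma_iW_{ij}W_{il}$ or $W_{ij}W_{il}$, so their squares sum to at most $Cr^2d^{-2\kappa}$. Each independent mask bit enters at most two terms. By McDiarmid's inequality, all entries are within $\eta$ of their averages except with probability $Ck^2\exp(-cd^{4\kappa/5})$. This proves the claim about $H$.

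On the same event, the logarithm of the ratio of the two Gaussian densities is $\widetilde O(\eta r^2)=\widetilde O(d^{-3\kappa/10})$ on the ball of radius $4r$. Here we use that the ideal covariance has eigenvalues bounded above and below. Both laws give the complement of this ball mass at most $e^{-cr^2}$. Integrating over $\xi$ and the masks completes the proof. ∎

In particular, dropping the term $H-\rho I$ from (7) has negligible expected cost, uniformly over heads.

**Lemma A.2 (Masking a fixed sample).** *Let*

$$
U_W(x)=\sup_\varphi\big|\mathbb E_\chi\, g_\varphi(h,e)-F_\varphi(h)\big|,
$$

*where the supremum is over all $\Lambda$-Lipschitz maps into $[-R,R]^k$. Then $\mathbb E\,U_W(x)$ is negligible.*

*Proof.* Cover the ball of radius $T$ by disjoint grid cubes $Q$ of side $1/(\Lambda d)$. There are $\exp(\widetilde O(1))$ cubes. For $\|h\|\le T$, the function $g_\varphi(h,\cdot)$ is $\widetilde O(1)$ on them and varies by $\widetilde O(1/d)$ within each. The events where $h$, $e$ or $e^\circ$ has length above $T$ make a negligible expected contribution.

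Writing $q_Q(x)=\mathbb P(e\in Q\mid x)$ and $\pi_Q=\mathbb P(e^\circ\in Q)$, we obtain

$$
\mathbb E\,U_W\le\widetilde O(1)\sum_Q\mathbb E|q_Q(x)-\pi_Q|+O(d^{-c}).
$$

Lemma A.1, applied with independent masks, gives

$$
\mathbb E(q_Q-\pi_Q)^2=\mathbb P(e,e'\in Q)-2\pi_Q\mathbb P(e\in Q)+\pi_Q^2\le Cd^{-c}\pi_Q^2+Ce^{-d^c}.
$$

Take square roots and sum. The first terms sum to $O(d^{-c/2})$ because $\sum_Q\pi_Q\le1$. The second terms sum to $\exp(\widetilde O(1)-d^c/2)$. ∎

### A.3 Soft covering

**Lemma A.3.** *With the supremum over all measurable $\varphi:\mathbb R^k\to[-R,R]^k$,*

$$
\mathbb E\sup_\varphi\Big|\frac1n\sum_{\mu=1}^nF_\varphi(h_\mu)-\mathbb EF_\varphi(h)\Big|\le\widetilde O\Big(\sqrt{\rho^{-(1+\varepsilon)k/2}/n}\Big)+o(1).
$$

*Proof.* Let $f(y\mid h)$ be the density of $\mathcal N(ph,\rho pD)$ and let $\bar f$ be its average over $h$. Let $f_0$ be the density of $\mathcal N(0,pD)$. For $y=ph+e^\circ$,

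$$
\log\frac{f(y\mid h)}{f_0(y)}=\frac k2\log\frac1\rho+\frac12\|(pD)^{-1/2}y\|^2-\frac12\|(\rho pD)^{-1/2}e^\circ\|^2.
$$

The last vector is standard Gaussian. The preceding one is a standard Gaussian plus a vector of norm at most $C\|\xi\|$. For $u\ge1$, with probability at least $1-4e^{-u}$ the right side is thus at most

$$
\frac k2\log\frac1\rho+C(\sqrt{ku}+u)\le(1+\varepsilon)\frac k2\log\frac1\rho+C'u=:\log L.
$$

Take $u$ to be a large constant times $\log\ell$, so that $L=\widetilde O(\rho^{-(1+\varepsilon)k/2})$. Let $\mathcal A$ be the set of pairs $(h,y)$ with $f(y\mid h)\le Lf_0(y)$ and $\|h-y\|\le T$. We have

$$
F_\varphi(h)=\int\big[2\varphi(y)^\top(h-y)-\rho\|\varphi(y)\|^2\big]f(y\mid h)\,dy. \tag{8}
$$

The bracket is $\widetilde O(1+\|h-y\|)$ for every $\varphi$. By Cauchy–Schwarz and the choice of $u$, the part of the integral outside $\mathcal A$ contributes $o(1)$ to the expected supremum.

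On $\mathcal A$, the integrand is a linear combination of the $k+1$ functions

$$
\psi_0=\mathbf 1_{\mathcal A}f(y\mid h),\qquad \psi_j=(h-y)_j\mathbf 1_{\mathcal A}f(y\mid h).
$$

The coefficients are $\widetilde O(1)$ and depend on $y$ and $\varphi$, but not on $h$. Since $\mathbb E_h\psi_j(h,y)^2\le T^2Lf_0(y)\bar f(y)$, independence of the samples gives

$$
\mathbb E\int\Big|\frac1n\sum_\mu\psi_j(h_\mu,y)-\mathbb E_h\psi_j(h,y)\Big|dy\le T\sqrt{\frac Ln}\int\sqrt{f_0\bar f}\le T\sqrt{\frac Ln}.
$$

Summing over $j$ proves the lemma. ∎

### A.4 Uniformity over encoders

Put $\Delta(W)=\sup_\varphi|\widehat S(W,\varphi)-S(W,\varphi)|$.

**Lemma A.4.** *Let $Z(W)$ be either $\widehat S(W)$ or $\Delta(W)$. If $n\ge\ell^{C_\star}d$ with $C_\star$ large, then $\sup_W|Z(W)-\mathbb EZ(W)|\to0$ in probability.*

*Proof.* Call a sample together with all its masks a *block*. The $n$ blocks are independent.

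Fix $W$, and define $Z'$ by setting the empirical gain of every view with $\|t\|>T$ to zero. Changing one block changes $Z'$ by $\widetilde O(1/n)$. Moreover, $|Z-Z'|$ is bounded by an average of $n$ independent variables with negligible mean and subgaussian norm $\widetilde O(1)$. The McDiarmid and Hoeffding inequalities give

$$
\mathbb P\big(|Z(W)-\mathbb EZ(W)|>1/\ell\big)\le4\exp(-n/\ell^{C}). \tag{9}
$$

The gain of a view is $\widetilde O(\Lambda(1+\|x\|^2))$-Lipschitz in $W$. With probability tending to one, $n^{-1}\sum_\mu\|x_\mu\|^2\le d^2$. Then $Z$ and $\mathbb EZ$ are both $\Lambda d^3$-Lipschitz. The set $\mathcal W$ has a $(\Lambda d^4)^{-1}$-net with $\exp(\widetilde O(d))$ points. A union bound in (9) finishes the proof. ∎

## B Proofs of the sample-complexity law

### B.1 Generalization

*Proof of Theorem 3.1(i).* By Lemma A.4, it suffices to show that $\mathbb E\Delta(W)\to0$ uniformly in $W$.

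Replacing the gain by $g_\varphi\mathbf 1\{\|y\|,\|t\|\le T\}$ has negligible expected cost. These truncated functions are $\widetilde O(1)$. By (A3), they have a $1/d$-net in the supremum norm with $\exp(\widetilde O(P))$ elements. Hoeffding's maximal inequality over the $n$ blocks yields

$$
\mathbb E\Delta(W)\le\widetilde O\big(\sqrt{P/n}\big)+o(1).
$$

For a second bound, condition on the samples. The $nK$ masks are independent, so the same inequality bounds the expected uniform distance between the finite-$K$ and dynamic gains by $\widetilde O(\sqrt{P/(nK)})+o(1)$. Lemma A.2 replaces the dynamic and population gains by the empirical and population means of $F_\varphi(h)$. Lemma A.3 then gives

$$
\mathbb E\Delta(W)\le\widetilde O\left(\sqrt{\frac P{nK}}+\sqrt{\frac{\rho^{-(1+\varepsilon)k/2}}n}\right)+o(1).
$$

Under (3), the smaller of the two bounds tends to zero. ∎

### B.2 Collapse to PCA

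*Proof of Theorem 3.1(ii).* By Lemma A.4, it suffices to show that $\mathbb E\widehat S(W)=J_{\rm var}(W)+o(1)$ uniformly in $W$. Direct calculation gives

$$
\mathbb E\|t\|^2=\rho\operatorname{tr}D+\rho^2\mathbb E\|W^\top\xi\|^2+\rho p\sum_i\|W_i\|^2\mathbb E\xi_i^2=\rho J_{\rm var}(W)+O(d^{-2\kappa}).
$$

Since $g_\varphi\le\|t\|^2/\rho$, the upper bound follows.

For the lower bound, we construct a data-dependent head such that $\varphi(y)=t/\rho$ on a uniformly chosen training view, except with negligible probability. By Cauchy–Schwarz, the exceptional event has negligible expected cost. Clipping alters $t/\rho$ with probability at most $2ke^{-c\ell^2}$. If a construction violates the weight bound, we use the zero head.

Because $P\le(3k+1)M$, condition (4) implies one of two cases when $C_\star$ is large.

**Case 1: $M\ge4nK$.** Put $N=nK\le d^A$. By Lemma A.1, the first code coordinates of two distinct views are within $N^{-3}$ of each other with probability $O(N^{-3})$. For views of different samples, apply the lemma after conditioning on one of them.

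With probability $1-O(1/N)$, these $N$ numbers are therefore $N^{-3}$-separated, and every coordinate of every $y$ and $t/\rho$ is at most $\ell$ in absolute value. Interpolate the targets $t/\rho$ piecewise linearly along the first code coordinate. This uses at most $N$ ReLU units, with weights at most $4\ell N^3\le d^{4A}$.

**Case 2: $M\ge4n$ and $n\le\rho^{-(1-\varepsilon)k/2}$.** Here $k\ge c\ell$, because $n\ge d$. Write $\tilde y=(pD)^{-1/2}y$ and $\operatorname{ramp}(u)=u_+-(u-1)_+$. For unit keys $q_j$, values $h_j$ and a level $\tau_0$, consider

$$
\varphi(y)=\operatorname{clip}_\ell\left(\frac1\rho\Big[\sum_jh_j\operatorname{ramp}(q_j^\top\tilde y-\tau_0)-y\Big]\right). \tag{10}
$$

This head uses two units per key and $2k$ further units. Suppose that one ramp equals one, its value $h_j$ is the full code $h$ of the view, and all other ramps vanish. The expression inside the clip is then $(h-y)/\rho=t/\rho$.

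Use one key per sample, with value $h_\mu$ and

$$
\zeta_\mu=D^{-1/2}W^\top\Gamma^{1/2}z_\mu\sim\mathcal N(0,I_k),\qquad q_\mu=\frac{\zeta_\mu}{\|\zeta_\mu\|},\qquad\tau_0=(1-\delta)\sqrt{pk}.
$$

The constant $\delta>0$ is chosen below. The keys may depend on the unobserved noise, since we only need a good head to exist.

In the ideal channel, a view of sample $\mu$ has $\tilde y=\sqrt p\,\zeta_\mu+\sqrt\rho\,\zeta'+O(\|\xi_\mu\|)$, where $\zeta'$ is an independent standard Gaussian. Gaussian concentration, (A1) and Lemma A.1 show that, except with negligible probability,

$$
q_\mu^\top\tilde y\ge\tau_0+1,\qquad\|\tilde y\|\le(1+\delta)\sqrt k.
$$

The other keys are uniform on the sphere and independent of this view. Such a key has a nonzero ramp only if its cosine with $\tilde y$ exceeds $r=\sqrt p\,(1-\delta)/(1+\delta)$. This cap has measure at most $(1-r^2)^{(k-1)/2}$, as follows by substituting $\sin\alpha=\sqrt{1-r^2}\sin\alpha'$ in its area integral.

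Choose $\delta$ so that $1-r^2\le\rho^{1-\varepsilon/2}$. The probability that any other ramp is nonzero is at most

$$
n\rho^{(1-\varepsilon/2)(k-1)/2}\le C\rho^{\varepsilon k/4},
$$

which is negligible. The head does not depend on the masks, so the argument covers every $K\le\infty$. Since $n\le d^A$, all weights are $\widetilde O(1)$ except with negligible probability.

**Small weights in Case 1.** Suppose $k\ge\varepsilon\ell$. Use (10) with one key $q_j=\tilde y_j/\|\tilde y_j\|$ per view, the full code of that view as its value, and $\tau_0=(1-\delta)\sqrt k$.

Except with negligible probability, a given view has $\tau_0+1\le\|\tilde y\|\le(1+\delta)\sqrt k$. Its own ramp then equals one. Another ramp $j$ can be nonzero only if $\|\tilde y-\sqrt k\,q_j\|^2\le5\delta k$.

In the ideal channel, the conditional density of $\tilde y$ given view $j$ is at most $(2\pi\rho)^{-k/2}$, whether or not the views share a sample. The ball above has volume at most $(10\pi e\delta)^{k/2}$. By Lemma A.1 its probability is at most $2(5e\delta/\rho)^{k/2}+O(e^{-d^c})$. This is below $d^{-A-1}$ for a small constant $\delta$. A union bound over $j$ completes the construction, and all weights are again $\widetilde O(1)$. ∎

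### B.3 The learned representation

*Proof of Corollary 3.2.* With probability tending to one, (A1) holds with $b=\max\{\gamma_+,8\beta\}$, and $\|v\|_\infty\le C\sqrt{\ell/d}$. The law of large numbers gives $\|v\|^2\to\beta$ and $v^\top\Gamma^{-1}v\to\beta\mathbb E\gamma^{-1}$.

**Recovery.** In the ideal channel, $(y,t)$ is a centered Gaussian with

$$
\operatorname{Cov}(y)=pD+p^2mm^\top,\qquad\operatorname{Cov}(t,y)=\rho p\,mm^\top.
$$

Completing the square and using the Sherman–Morrison formula gives

$$
\mathbb EF_\varphi(h)\le\rho^{-1}\mathbb E\|\mathbb E[t\mid y]\|^2=J_{\rm pred}(W).
$$

Equality holds for $\varphi=\mathbb E[t\mid y]/\rho$. This is a linear map of rank at most one and bounded norm. Two ReLU units realize it, and clipping at level $R$ costs $O(ke^{-cR^2})$. By Lemma A.2 and Theorem 3.1(i), $\widehat W$ therefore maximizes $J_{\rm pred}$ over $\mathcal W$ up to $o_{\mathbb P}(1)$.

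We have $\|m\|\le\|v\|$ and

$$
\operatorname{snr}(W)=\max_{0\ne w\in\operatorname{span}W}\frac{(w^\top v)^2}{w^\top\Gamma w}\le v^\top\Gamma^{-1}v.
$$

Both bounds are attained if the span contains $v$ and $\Gamma^{-1}v$.

Such an encoder exists in $\mathcal W$. If $P_\gamma$ is a point mass, the two vectors are parallel. Otherwise their angle has a positive limit. In either case their span has an orthonormal basis with entries $O(\sqrt{\ell/d})$. For the remaining columns, take disjoint groups of $3\lfloor d/(3k)\rfloor$ coordinates. On each group, choose a unit vector that is constant on each third and orthogonal to both $v$ and $\Gamma^{-1}v$. All rows then have norm $\widetilde O(d^{-1/2})\le d^{-\kappa}$.

Expression (1) is a product of two increasing factors, one in $\|m\|$ and one in $\operatorname{snr}$. Near-maximality forces both to approach their upper bounds.

**Failure.** Under (A4), $\sum_iv_i^2/(\gamma_+-\gamma_i)\to\beta m_+$. For each column $w$ of $W$, Cauchy–Schwarz gives

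$$
(w^\top v)^2\le w^\top(\gamma_+I-\Gamma)w\,\sum_i\frac{v_i^2}{\gamma_+-\gamma_i}.
$$

Summing over columns yields

$$
k\gamma_+-J_{\rm var}(W)\ge c_d\|m\|^2,\qquad c_d:=\Big(\sum_i\frac{v_i^2}{\gamma_+-\gamma_i}\Big)^{-1}-\rho\to\frac1{\beta m_+}-\rho>0. \tag{11}
$$

By (A4), with probability tending to one at least $d/\ell^{C}$ variances exceed $\gamma_+-1/(k\ell)$. Choose $k$ disjoint groups of $\lceil d^{2\kappa}\rceil$ such coordinates, and let each column be constant on one group and zero elsewhere. This encoder is in $\mathcal W$, so

$$
\max_{W\in\mathcal W}J_{\rm var}(W)\ge k\gamma_+-1/\ell. \tag{12}
$$

Theorem 3.1(ii), together with (11) and (12), gives $\|\widehat W^\top v\|\to0$. Finally, $\operatorname{snr}\le\|m\|^2/a$. ∎

## C Dynamic masking at linear sample complexity

*Proof of Theorem 3.3.* Constants may now depend on $k$ and $R$. Restrict the supremum in $U_W$ to $d^A$-Lipschitz heads. Since $x$ is subgaussian and $n\ge d$, we may work on the event

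$$
\Big\|\frac1n\sum_\mu x_\mu x_\mu^\top\Big\|\le C, \tag{13}
$$

whose probability tends to one. By Lemma A.1, the mask average of the term $H-\rho I$ in (7) is negligible for every sample, encoder and head.

**Replacing masks by the ideal channel.** We have

$$
U_W(x)\le C(1+\|h\|+\mathbb E_\chi\|e\|),\qquad\mathbb E_\chi\|e\|^2=\rho p\sum_i\|W_i\|^2x_i^2.
$$

Thus (13) implies $n^{-1}\sum_\mu U_W(x_\mu)^2\le C$ for every $W$.

For fixed $W$, Lemma A.2 and Markov's inequality give $\mathbb P(U_W>\delta)\le Cd^{-c}/\delta$. The probability that more than $\delta^2n$ samples have $U_W>\delta$ is therefore at most

$$
2^n(Cd^{-c}/\delta)^{\delta^2n}\le d^{-c\delta^2n/2}
$$

for large $d$. Outside this event, Cauchy–Schwarz gives $n^{-1}\sum_\mu U_W(x_\mu)\le C\delta$.

Couple the ideal channels by writing $e^\circ=(\rho pD)^{1/2}\zeta$ with $\zeta$ standard Gaussian. On (13), the last average is then $d^C$-Lipschitz in $W$. A net with $d^{C'd}$ points suffices, and the union bound succeeds once $n/d$ exceeds a constant depending on $\delta$.

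**Uniform convergence in the ideal channel.** Differentiating (8) in $h$ gives

$$
|F_\varphi(h)|+\|\nabla F_\varphi(h)\|\le C(1+\|h\|)
$$

for every bounded head and every admissible $D$. By the Arzelà–Ascoli theorem, the functions satisfying this bound form a totally bounded set in the norm $\sup_h|F(h)|/(1+\|h\|^2)$. Choose a finite $\delta$-net of this set, independent of $d$. On (13), passing to the net changes empirical and population means by at most $C\delta$.

For $F$ in the net, $F(W^\top x)$ has bounded subexponential norm. By Bernstein's inequality, its empirical mean deviates by more than $\delta$ with probability at most $2e^{-c\delta^2n}$. On (13), both means are $C$-Lipschitz in $W$. A $\delta$-net of $\mathcal W$ has at most $(C/\delta)^{kd}$ points, so a second union bound succeeds for large $n/d$.

Together the two steps give $\sup|\widehat S-S|\le C\delta$, and rescaling $\delta$ proves the first claim. The recovery argument of Appendix B.3 now applies with error $O(\delta+ke^{-cR^2})$, which proves the second. ∎

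## D The critical regime

*Proof of Theorem 4.1.* Put $\sigma_w^2=pD+p^2m^2$. Let $\widehat S(w,\sigma)$ be the optimal gain when the cells are defined with $\sigma$ in place of $\widehat\sigma$.

**Reduction to a fixed encoder.** The statistic $\widehat\sigma^2$ is a quadratic form in $w$, with mean $\sigma_w^2+o(1)$ on $\mathcal W$. Bernstein's inequality over blocks and a $1/4$-net of the sphere give $\sup_w|\widehat\sigma-\sigma_w|\to0$. It suffices to consider pairs with $|\sigma-\sigma_w|\le\delta_d$, for some deterministic $\delta_d\to0$.

The bound (9) holds for each fixed pair, since its proof does not use continuity of the head. Take a $d^{-A-4}$-net of the pairs, and work on the event $\max_\mu\|x_\mu\|\le d$. Moving to the nearest net point changes $y/\sigma$ by $O(d^{-A-3})$.

A view can thus change cells only if, at the net point, $y/\sigma$ is this close to a breakpoint. By Lemma A.1 this has probability $O(Pd^{-A-3})=O(d^{-3})$. Each such view has gain $\widetilde O(1+|t|)$. Hoeffding's inequality over blocks bounds their total contribution by $1/\ell$, except with probability $2\exp(-n/\ell^C)$. The gains of all other views change negligibly. A union bound gives

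$$
\sup_{w,\sigma}|\widehat S(w,\sigma)-\mathbb E\widehat S(w,\sigma)|\to0.
$$

**The expected gain.** Let $N_I$ be the number of views in cell $I$, and let $Y_I$ be the sum of their targets $t$. We may replace $H$ by $\rho$. The bound on table entries is inactive unless some $|t|>\rho\ell$, which has probability at most $2Ne^{-c\ell^2}$. Optimizing each entry gives

$$
\mathbb E\widehat S(w,\sigma)=\frac1{\rho N}\sum_I\mathbb E\frac{Y_I^2}{N_I}+o(1), \tag{14}
$$

where empty cells contribute zero.

In the ideal channel, $t$ given $y$ is Gaussian with a linear mean $\bar t(y)$ and a constant variance $V$. These satisfy

$$
\mathbb E\bar t(y)^2=\rho J_{\rm pred},\qquad V=\rho(J_{\rm var}-J_{\rm pred}). \tag{15}
$$

Fix $L$, and consider a cell $I\subset[-L,L]$ with midpoint $y_I$. It has width $O_L(1/P)$ and probability $(1+o(1))/P$. Let $\nu$ count the views of one sample that fall in $I$. Two ideal codes of one sample have a bounded joint density. Lemma A.1, which covers both independent and shifted masks, therefore gives

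$$
\mathbb E\nu=\frac{s+o(1)}n,\qquad\mathbb E\nu(\nu-1)=O_L(n^{-2}).
$$

With probability $1-O_L(1/n)$, no sample contributes twice. The number of samples contributing once is binomial and converges to a Poisson variable $\mathsf N$ of mean $s$. Their targets are independent. By Lemma A.1, their common law is within $o(1)$ in total variation of $\mathcal N(\bar t(y_I),V)$.

Applying the lemma to $t^2$ truncated at $|t|\le T$ also shows that the sum of $t^2$ over the cell has mean $s(\bar t(y_I)^2+V)+o(1)$. This matches the mean of its limit, so these sums are uniformly integrable. They dominate $Y_I^2/N_I$, and hence

$$
\mathbb E\frac{Y_I^2}{N_I}=\mathbb E\big[(\mathsf N\,\bar t(y_I)^2+V)\mathbf 1\{\mathsf N\ge1\}\big]+o(1)=s\,\bar t(y_I)^2+(1-e^{-s})V+o(1).
$$

The error is uniform, as one sees by passing to subsequences along which the bounded parameters $D,m,y_I$ converge.

The remaining cells contribute at most $\rho^{-1}\mathbb E[t^2\mathbf 1\{|y|>L-1\}]$ to (14). This tends to zero uniformly as $L\to\infty$. Summing over cells gives $\rho^{-1}(\mathbb E\bar t(y)^2+\omega(s)V)+o(1)$. With (15), this proves (5).

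**The critical ratio.** Define

$$
B_1=\Gamma+pvv^\top,\qquad B_2=\gamma_+I-\Gamma-\rho vv^\top.
$$

Under (A4), both matrices are positive definite with probability tending to one. For a unit vector $w$,

$$
J_{\rm pred}(w)=\frac{\rho p\,m^4}{w^\top B_1w},\qquad\gamma_+-J_{\rm var}(w)=w^\top B_2w.
$$

For positive $r_1,r_2$ we have $1/(r_1r_2)=\max_{\tau>0}4\tau/(\tau r_1+r_2)^2$. Using this identity and the Sherman–Morrison formula,

$$
\Theta_d:=\max_{\|w\|=1}\frac{J_{\rm pred}(w)}{\gamma_+-J_{\rm var}(w)}
=\sup_{\tau>0}4\rho p\,\tau\big[v^\top(\tau B_1+B_2)^{-1}v\big]^2
=\sup_{\tau>0}\frac{4\rho p\,\tau}{(\Psi_d(\tau)^{-1}+p\tau-\rho)^2},
$$

where $\Psi_d(\tau)=\sum_iv_i^2/(\tau\gamma_i+\gamma_+-\gamma_i)$.

The last denominator is at least $(c_d+p\tau)^2$, and the value at $\tau=1$ is bounded below. The supremum is therefore attained in a fixed compact subset of $(0,\infty)$. There $\Psi_d\to\Psi$ uniformly, by the law of large numbers and monotonicity. Hence $\Theta_d\to\Theta\in(0,\infty)$.

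A maximizer $w^\ast$ has entries proportional to $v_i/(\tau\gamma_i+\gamma_+-\gamma_i)$. It therefore belongs to $\mathcal W$ and has overlap with $v$ bounded away from zero.

**The transition.** Write $\omega=\omega(s)$. By (5), a trained encoder maximizes, up to $o_{\mathbb P}(1)$,

$$
E(w)=(1-\omega)J_{\rm pred}(w)-\omega\big(\gamma_+-J_{\rm var}(w)\big).
$$

The function $\omega(s)$ decreases strictly from one to zero.

If $s<s_c$, then $\omega>(1-\omega)\Theta$. By the definition of $\Theta_d$ and (11), $E(w)\le-c\,m^2$ for every $w$. By (12), $\max_{\mathcal W}E\ge-o(1)$. Every trained encoder therefore has $m\to0$.

If $s>s_c$, then $\omega<(1-\omega)\Theta$, and (11) gives $E(w^\ast)\ge c>0$. Every trained encoder has $E>0$ with probability tending to one. By (11) and $w^\top B_1w\ge a$,

$$
\omega\,c_d\,m^2<(1-\omega)J_{\rm pred}\le(1-\omega)\frac{\rho p\,m^4}a.
$$

In particular $m\ne0$. Dividing by $m^2$ and using $\theta^2=m^2/\|v\|^2$ proves (6). ∎
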